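# Multiple Nonsmooth Penalties: Almost-Linear Time or as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Problems with many overlapping nonsmooth penalties are usually solved by ADMM, because the proximal operator of their sum is considered too expensive. We determine when it really is expensive. Fix a finite family of convex semialgebraic penalties, applied with arbitrary weights and shifts to overlapping groups of coordinates. If the curvature of every penalty is controlled by pairs of coordinates, then the proximal operator of a sum of $m$ terms can be computed to inverse-polynomial accuracy in deterministic time $m^{1+o(1)}$. Otherwise, computing it is as hard as general sparse linear programming. The criterion is a differential inequality, and it is decidable. The easy side contains the overlapping group lasso, the graph-guided fused lasso, all smooth positively curved group norms, and their mixtures. On this side we obtain a zeroth-order stochastic method with rate $O(1/T)$, no rank assumption, and almost-linear work per iteration on the penalties.

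## 1 Introduction

Huang, Gao, Chen and Huang [2019] proposed zeroth-order stochastic ADMM methods for black-box losses with multiple nonsmooth penalties. Their applications have the form

$$\min_{x\in X}\ \frac1n\sum_{i=1}^n f_i(x)+\psi(x),\qquad \psi(x)=\sum_{j=1}^m\tau_j\,\varphi_j(A_jx+c_j).\tag{1}$$

Here $X\subset\mathbb R^d$ is a box, $d=O(m)$, and $\tau_j\ge0$. Each $\varphi_j$ belongs to a fixed finite family $\mathcal P$ of convex functions $\mathbb R^r\to\mathbb R$. Each row of $A_j$ has at most one nonzero entry, so $A_j$ selects and rescales a group of coordinates. The groups overlap arbitrarily.

Their reason for using ADMM is that a proximal method must solve

$$\min_{x\in X}\ \tfrac12\|x-v\|^2+\psi(x)\tag{2}$$

at every iteration. Splitting has a price, however. Their analysis recovers the multiplier $\lambda$ from $A^T\lambda$. This is valid when the stacked matrix $A$ has full row rank, but overlapping penalties make $A$ tall. We therefore ask which penalties make (2) cheap, so that splitting can be avoided.

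The answer depends on one property: is there a constant $C$ such that

$$\partial_v^2\varphi\ \le\ C\sum_{i\le j}\partial^2_{v^{ij}}\varphi\quad\text{whenever each }v^{ij}\text{ agrees with }v\text{ in coordinates }i\text{ and }j?\tag{3}$$

The derivatives are distributional, so kinks count as curvature. If every member of $\mathcal P$ satisfies (3), then (2) takes almost-linear time. If one semialgebraic member does not, then (2) encodes every linear program. Table 1 compares this with earlier results.

| Penalties | Reference | Cost at high accuracy |
|---|---|---|
| Tree-structured groups | Jenatton et al. [2011] | one pass over the groups |
| Overlapping $\ell_\infty$ groups | Mairal et al. [2011] | parametric maximum flow |
| Lovász extensions of bounded arity | Axiotis et al. [2021] | polylogarithmically many maximum flows |
| Two-sparse linear programs | Jiang et al. [2025] | $\tilde O(m+d^{3/2})$ |
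| Two-sparse convex sums | [TSF, 2026] | $\tilde O(m+d\sqrt m)$ |
| **All penalties satisfying (3)** | Theorem 1 | $m^{1+o(1)}$ |
| **All other semialgebraic penalties** | Theorem 2 | as hard as sparse linear programming |

*Table 1: Minimizing sums of local convex terms.*

### 1.1 Challenges and Contributions

There are two main **challenges**.

- Condition (3) says only that the *Hessian* is comparable to a sum of two-variable forms. The penalty need not be submodular or a sum of two-variable functions, so there is no evident flow formulation.
- These forms look like $(\alpha v_i-\beta v_j)^2$, with ratios $\alpha/\beta$ that change along the trajectory. The dynamic graph structures behind almost-linear flow algorithms require $\alpha=\beta$.

We write the displacement as a difference of two positive vectors and update them multiplicatively. A new Lyapunov function keeps these vectors bounded in the local norm of every term. The iterate then supplies the rescaling that makes all the ratios effectively equal to one.

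Our **contributions** are as follows.

1. We minimize any sum of $m$ convex terms of bounded arity satisfying (3) in time $m^{1+o(1)}$.
2. We prove that every semialgebraic penalty violating (3) is as hard as linear programming. This completes the classification.
3. We derive a zeroth-order method for (1) that needs no rank condition.

## 2 Related Works

Our algorithm builds on the $\ell_1$ potential-reduction method of Chen et al. [2022], from which we take barriers with small exponents and the use of the optimum as a witness for descent. We use the min-ratio cut structure of van den Brand et al. [2024] as a black box. Rescaling by vertex labels is classical for generalized flows [Goldberg et al., 1991; Daitch and Spielman, 2008]. Sign doubling goes back to Hochbaum et al. [1993]. Our local sets are projected Macbeath regions of the epigraph [Macbeath, 1952], and our outer loop is a form of iterative refinement [Adil et al., 2019].

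On the negative side, Kyng and Zhang [2017] showed that several structured linear systems, including those arising from isotropic total variation, are as hard as general ones. Ding et al. [2022] reduced linear programming to two-commodity flow. These results concern individual problems. Classifications over all local cost functions are known on finite domains, where the boundary separates polynomial time from NP-hardness [Thapper and Živný, 2016]. Ours is a continuous analogue inside polynomial time. Condition (3) is a quantitative relative of determination by binary projections [Baker and Pixley, 1975].

### 2.1 Notations

For a symmetric closed convex neighborhood $M$ of the origin, $\|\cdot\|_M$ is its gauge and $M^\circ$ its polar. A vector is *2-sparse* if it has at most two nonzero entries. Products, quotients, exponentials, logarithms and positive parts of vectors are coordinatewise.

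A *signed index* is a pair $k=(i,\pm)$. For an ordinary vector $v$ and a vector $w$ on signed indices, put
$$\hat v_{(i,\pm)}=\pm v_i,\qquad (Jw)_i=w_{(i,+)}-w_{(i,-)}.$$
Thus $J\hat v=2v$ and $J\hat v_+=v$. Constants may depend on the fixed numbers $r,K,c$ below. We assume that $m$ is large, padding with zero terms if necessary.

## 3 Preliminaries

**Definition 1.** A convex function $\varphi:\mathbb R^r\to\mathbb R$ is *pair-controlled* if it satisfies (3) for some $C$.

For $h>0$, let $M_\varphi(u,h)=\{v:\varphi(u+v)+\varphi(u-v)-2\varphi(u)\le2h\}$.

**Lemma 1.** *A convex function $\varphi$ is pair-controlled if and only if there is $K$ such that every $M=M_\varphi(u,h)$ satisfies*
$$\|v\|_M\le K\max\{\langle a,v\rangle:\ a\in M^\circ\text{ is 2-sparse}\}\quad\text{for all }v.\tag{4}$$

Condition (4) says that $M\subseteq Q\subseteq KM$ for some set $Q$ defined by 2-sparse linear inequalities. It is therefore preserved, with the same $K$, by the substitutions in (1), by adding affine functions, and by intersecting $M$ with a centered cube.

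We study the more general problem of minimizing $F=\sum_{j=1}^m\psi_j$ over $X$.

**Assumption 1.** Each $\psi_j$ is finite and convex, depends on a set $I_j$ of at most $r$ coordinates, and satisfies (4) with constant $K$.

**Assumption 2.** $X\subseteq[-m^c,m^c]^d$ and $|\psi_j(x)|\le m^c(1+\|x\|)^c$.

**Assumption 3.** Evaluating one term and one of its subgradients takes unit time. So does a real arithmetic operation, including $\exp$ and $\log$.

We use two published results. The first is stated after rescaling the capacities.

**Fact 1** (min-ratio cuts; van den Brand et al. [2024]). Consider a graph with $O(m)$ edges, a vertex vector $g\perp\mathbf 1$, and vertex potentials $y$. Suppose the capacities $c_{kl}$ and a fixed unit $\upsilon$ lie in $[m^{-O(1)},m^{O(1)}]$. For some $\chi=m^{o(1)}$, there is a deterministic data structure with the following properties.

- It supports edge insertions and deletions, transfers of $g$ between two vertices, and queries of potential differences.
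- It maintains an implicit cut $S$. It reports $g(S)$ and an upper bound $\tilde c$ on the capacity of $S$, with
$$\frac{g(S)}{\tilde c}\le\frac1\chi\min_s\frac{\langle g,s\rangle}{\sum c_{kl}|s_k-s_l|}.$$
- A *toggle* adds $(\upsilon/\tilde c)\mathbf 1_S$ to $y$. It then reports a set of edges containing every edge on which $c_{kl}(y_k-y_l)$ has changed by at least $\upsilon$ since its insertion or last report.

Initialization takes $m^{1+o(1)}$ time, and each operation takes $m^{o(1)}$ amortized time.

**Fact 2** (van den Brand et al. [2023]). A maximum flow with polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$.

## 4 Fast Algorithms for Multiple Penalties

Set
$$\Lambda=\log^2m,\quad P=\Lambda^5,\quad\kappa=P^{-6},\quad\rho=P^{-18},\quad\varepsilon=\rho^4/\chi.$$

**Phases.** Let $G=m^{O(1)}$ bound the $\ell_\infty$ norm of the subgradients of $F$ on $X$. Add the terms $(G+1)\operatorname{dist}(x_i,X_i)$. The new objective at $x$ is at least $F(\Pi_Xx)+\|x-\Pi_Xx\|_1$, so it suffices to minimize it without constraints and then project. We call it $F$ again and fix a minimizer $x^*$.

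A phase starts with a point $x^0$, subgradients $a_j\in\partial\psi_j(x^0)$, a number $\Delta$, and a list $\mathcal L$ of $O(m)$ linear forms. Each form involves at most two coordinates of a common $I_j$. The invariant is
$$F(x^0)-F(x^*)\le\Delta,\qquad\sum_{\ell\in\mathcal L}\ell=\sum_ja_j,\qquad\sum_{\ell\in\mathcal L}|\ell(x^*-x^0)|\le P^5\Delta.\tag{5}$$
Initially, take $x^0\in X$, split $\sum a_j$ into its coordinates, and set $\Delta=1+\|\sum a_j\|_1\operatorname{diam}_\infty X$. With this initial $\Delta$, fix $R=\Delta+\operatorname{diam}_\infty X$. Then $\|x^*-x^0\|_\infty\le R$ in every phase.

Within a phase, translate $x^0$ to $0$ and put $\mu=\Delta/m$. We form *blocks* $(D,\theta,\ell)$ of two kinds:

- for each $j$, the block $(\psi_j-\psi_j(0)-\langle a_j,\cdot\rangle,\ 1,\ 0)$;
- for each $\ell\in\mathcal L$, the block $(|\ell|,\ 0,\ \ell)$.

Unindexed sums run over the blocks. By (5),
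$$F-F(0)=\sum(\theta D+\ell),\qquad D\ge|\ell|,\qquad D(0)=0,\qquad\sum D(x^*)\le2P^5\Delta.\tag{6}$$

**Local copies.** As in ADMM, each block keeps its own copy of its variables. An *anchor* $A=(z,h)$ consists of a positive vector $z$ on the signed indices of the block and a number $h\ge\kappa\mu$. It determines
$$x=Jz,\qquad t=D(x)+h,\qquad M=\{v:\|v\|_\infty\le R,\ D(x+v)+D(x-v)\le2t\}.$$
A *row* is a tuple $(k,l,\alpha,\beta)$, with $k\ne l$ and $\alpha,\beta\ge0$, such that $\alpha\hat v_k-\beta\hat v_l\le1$ for all $v\in M$. Maximizing over rows, define
$$N(w)=\max_{k,l,\alpha,\beta}(\alpha w_k-\beta w_l),\qquad u_{kl}=\max_{\alpha,\beta}\min(\alpha z_k,\beta z_l),$$
$$\|s\|_A^2=\sum_ks_k^2+\sum_{k<l}u_{kl}^2(s_k-s_l)^2.$$
Since $M=-M$, the function $N$ is a norm and $u_{kl}=u_{lk}$. The barrier and the weight of the anchor are
$$b=2-\frac1\Lambda\Big(\log\operatorname{vol}M+\sum_k\log z_k\Big),\qquad W=bt+\mu\exp\big(b+N(z)/\Lambda^2\big).$$

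**Lyapunov function.** The global variable is a vector $y$ on all signed indices. It represents $\bar z=e^y$ and $\bar x=J\bar z$. With $p=\|y-\log z\|_A$, define
$$E(y;A)=\theta t+\ell(x)+W(\kappa+p^2/\rho),\qquad\Phi=\sum E(y;A).$$
For fixed anchors, $\Phi$ is quadratic in $y$.

The associated graph has the signed indices as vertices, together with a vertex $0$ at which we normalize $y_0=0$. Each block contributes edges $\{k,0\}$ of capacity $W$ and edges $\{k,l\}$ of capacity $W(1+u_{kl})$. For $s_0=0$, we thus have
$$\mathcal N(s):=\sum_{\text{edges}}c_{kl}|s_k-s_l|=\Theta\Big(\sum W\|s\|_A\Big).$$

A *candidate* for $A$ is an anchor $(ze^s,h')$ with $\|s\|_A\le\rho$ and $(1-\rho)h\le h'\le m^3\mu$. To *settle* a block, repeat the following until no move is made.

- If $p>P^2\rho$, multiply $z$ by $\exp(\rho(y-\log z)/p)$.
- Otherwise, search a $\rho^4$-net of the candidates, with distances measured by $\|\cdot\|_A$ in $s$ and by absolute value in $\log h'$. Move to a net point if it lowers $E$ by at least $\rho^3W/2$.

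> **Algorithm 1: One phase**
>
> 1. In every block set $h=\kappa\mu$ and $z=m^{-C_0}\mathbf 1$, with a common constant $C_0$ so large that $N(z)\le1$. Set $y=\log z$ and settle all blocks.
> 2. Store the graph and $g=\nabla_y\Phi$, balanced at vertex $0$, in the structure of Fact 1 with $\upsilon=\varepsilon\mu$.
> 3. While $g(S)/\tilde c\le-\kappa^2/\chi$, toggle and examine the reported edges. If $c_{kl}(y_k-y_l)$ has moved by at least $\upsilon$ since the edge's block was last settled, settle that block. Then replace its edges and its share of $g$.
> 4. Choose $\bar a_j\in\partial\psi_j(\bar x)$. Compute a flow $f$ with $|f_{kl}|=O(\kappa P^2)c_{kl}$ such that
> $$\Big\langle\sum_j\bar a_j,\ J(\bar zs)\Big\rangle=\sum_{\text{edges}}f_{kl}(s_k-s_l)\quad\text{whenever }s_0=0.$$
> 5. Merge parallel edges. Return $\bar x$, the $\bar a_j$, the number $3\Delta/4$, and the forms $v\mapsto\frac12f_{kl}(\hat v_k/\bar z_k-\hat v_l/\bar z_l)$. The quotient at vertex $0$ is read as zero.

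For problem (1), let $f=\frac1n\sum_if_i$, with every $f_i$ being $L$-smooth. Let $\hat\nabla f_i$ be the coordinatewise central difference with radius $\mu_0$. We combine Algorithm 1 with the known recursive estimator [Fang et al., 2018; Wang et al., 2019].

> **Algorithm 2: Zeroth-order proximal method**
>
> Let $q=\lceil\sqrt n\rceil$ and $x_0\in X$. For $t=0,\dots,T-1$:
>
> 1. If $q$ divides $t$, set $v_t=\hat\nabla f(x_t)$. Otherwise, add to $v_{t-1}$ the average of $\hat\nabla f_i(x_t)-\hat\nabla f_i(x_{t-1})$ over $4q$ independent uniform indices.
> 2. Using Algorithm 1, find a $\xi$-minimizer $x_{t+1}\in X$ of $\langle v_t,x\rangle+\psi(x)+2L\|x-x_t\|^2$.
>
> Return one of $x_0,\dots,x_{T-1}$ uniformly at random.

## 5 Complexity Analysis

The proofs are in the supplementary materials.

### 5.1 Analysis of Pair-Controlled Penalties

**Theorem 1.** *Under Assumptions 1–3, $O(\log m)$ phases of Algorithm 1 yield a point $x\in X$ with $F(x)\le\min_XF+m^{-c}$. The algorithm is deterministic and takes $m^{1+o(1)}$ time.*

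**Remark 1.** Functions of one or two variables satisfy (4) with $K=1$. Hence Theorem 1 covers (2) whenever all members of $\mathcal P$ are pair-controlled and the data are polynomially bounded. It does not require semialgebraicity.

### 5.2 Analysis of All Other Penalties

Here *semialgebraic* means that the graph is defined by polynomial inequalities with rational coefficients. By *sparse linear programming* we mean the following task. We are given a matrix $B$ with $m$ nonzeros, a vector $b$, and a box containing a solution of $Bx=b$, with all data bounded by $m^c$. We must find a point in the box with $\|Bx-b\|_1\le m^{-c}$. Slack variables and bisection handle inequalities and linear objectives.

**Theorem 2.** *Let $\varphi$ be convex, semialgebraic and not pair-controlled. Sparse linear programming reduces in nearly linear time to one instance of (2) with $\mathcal P=\{\varphi\}$. This instance has $O(m)$ terms, data bounded by $m^{O(1)}$, and accuracy $m^{-O(1)}$.*

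**Corollary 1 (dichotomy).** *Let $\mathcal P$ be a finite family of convex semialgebraic functions. Unless sparse linear programming has an almost-linear-time algorithm, problem (2) has one if and only if every member of $\mathcal P$ is pair-controlled. This condition is decidable.*

**Remark 2.** Decidability follows from Tarski's theorem, since the existence of $K$ in (4) is a first-order sentence. Hardness concerns worst-case overlaps, weights and shifts. It does not exclude fast algorithms for a special pattern such as a regular grid.

### 5.3 Analysis of the Zeroth-Order Method

Let $\Delta_0$ bound the initial gap in (1). Let $\mathcal G(x)=4L(x-x^+)$, where $x^+$ minimizes $\langle\nabla f(x),\cdot\rangle+\psi+2L\|\cdot-x\|^2$ over $X$.

**Theorem 3.** *With $T=\lceil32L\Delta_0/\epsilon\rceil$, $\mu_0=\sqrt\epsilon/(10L\sqrt d)$ and $\xi=\epsilon/(64L)$, Algorithm 2 returns $x$ with $\mathbb E\|\mathcal G(x)\|^2\le\epsilon$. It uses $O(dn+d\sqrt n\,T)$ function values. Suppose also that $\psi$ satisfies Assumptions 1–3, and that $n$, $L$, $1/\epsilon$ and the gradients of the $f_i$ on $X$ are polynomially bounded in $m$. Then each execution of step 2 takes $m^{1+o(1)}$ time.*

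**Remark 3.** The query bound is the usual one for this estimator. The new point is the cost of the overlapping penalties.

## 6 Applications

### 6.1 Penalties with Almost-Linear Proximal Steps

Write the Hessian of $\varphi$ as a matrix density $H$ times a positive measure. Suppose $H_0\preceq H\preceq CH_0$ almost everywhere, where $H_0=\sum_{i\le j}H_{ij}$ and each $H_{ij}\succeq0$ is supported on $\{i,j\}$. Then (3) holds, because
$$v^THv\le C\sum_{i\le j}(v^{ij})^TH_{ij}v^{ij}\le C\sum_{i\le j}(v^{ij})^THv^{ij}.$$
This covers the following penalties, in any combination.

- **$\ell_p$ norms with $1<p<\infty$.** The Hessian form at $u$ is a positive multiple of $\sum_{i<j}|u_iu_j|^{p-2}(u_jv_i-u_iv_j)^2$.
- **Norms whose unit sphere is $C^2$ and positively curved.** By compactness, their Hessians are uniformly comparable to that of the Euclidean norm. An example is $\sqrt{u^TQu}$ with $Q\succ0$. Its Hessian at the first basis vector can be any positive definite matrix on the remaining coordinates. In general it is therefore neither submodular nor a sum of convex two-variable functions.
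- **Polyhedral functions whose kinks have 2-sparse normals.** These include fused, $\ell_\infty$ and sorted $\ell_1$ penalties, and Lovász extensions of submodular and bisubmodular functions.

Both regularizers used by Huang et al. [2019] are of this kind. The first is $\ell_1$ plus a graph-guided fused lasso. The second is an overlapping $3\times3$ group lasso plus a quadratic and a box. Theorem 3 applies to either one with a smooth black-box loss.

Euclidean groups of unbounded size are also covered, with $m$ counting the total group size. One extra variable per group suffices, because
$$\|u\|_2=\min_{\eta\ge0}\Big\{\frac\eta2+\sum_i\max_{|a|\le1}\Big(au_i-\frac{a^2\eta}2\Big)\Big\}.$$

### 6.2 Penalties as Hard as Linear Programming

Suppose the Hessian is $aa^T$, where $a$ has at least three nonzero entries, either at a point near which $\varphi$ is $C^2$ or along a polyhedral kink. Take $v=a$ and choose every $v^{ij}$ orthogonal to $a$. Then (3) fails. Theorem 2 therefore applies to:

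- trend filtering, $|u_1-2u_2+u_3|$;
- isotropic total variation, $\sqrt{(u_1-u_2)^2+(u_1-u_3)^2}$;
- the exclusive lasso, $(|u_1|+|u_2|+|u_3|)^2$;
- the $2\times2$ nuclear norm, which equals $\sqrt{(u_{11}+u_{22})^2+(u_{12}-u_{21})^2}$ where the determinant is positive.

## 7 Conclusions

One curvature inequality separates the semialgebraic penalties that can be overlapped at almost-linear cost from those that encode linear programming. For the first class, zeroth-order optimization needs neither splitting nor a rank condition. The bounds are asymptotic. Their subpolynomial factors are large and depend on the arity, and we make no claim about practical speed.

## A Supplementary Materials

### A.1 Theoretical Analysis of the Criterion

**Proof of Lemma 1.** Write $\delta^2(u;v)=\varphi(u+v)+\varphi(u-v)-2\varphi(u)$.

Assume (4). If all $v^{ij}$ lie in $M$, then $\langle a,v\rangle\le1$ for every 2-sparse $a\in M^\circ$, so $v/K\in M$. Since $h$ is arbitrary,
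$$\delta^2(u;\eta v/K)\le\sum_{i\le j}\delta^2(u;\eta v^{ij})\quad\text{for all }u\text{ and }\eta>0.$$
Dividing by $\eta^2$ and letting $\eta\to0$ in distributions gives (3) with $C=K^2$.

Conversely, assume (3). Fix $M=M_\varphi(u,h)$ and a vector $v$ for which the maximum in (4) is less than $1$. By separation, $(v_i,v_j)$ lies in the projection of $M$ to coordinates $i,j$. We can thus choose all $v^{ij}$ in $M$. Number them $v^1,\dots,v^k$ and put
$$g(s,y)=\delta^2\Big(u;\ sv+\sum_ly_lv^l\Big).$$
This function is convex and even, and $g(0,y)\le2h$ for $\|y\|\le k^{-1/2}$. If $\varphi$ is smooth, (3) gives the wave inequality $g_{ss}\le C\Delta_yg$.

We test this inequality against a classical Riesz kernel. Let
$$Z=(k^{-1/2}-\sqrt C|s|)^2-\|y\|^2$$
on the double cone $\|y\|\le k^{-1/2}-\sqrt C|s|$, and let $Z=0$ elsewhere. Direct differentiation gives
$$(\partial_s^2-C\Delta_y)Z^3=6C(5+k)Z^2-12\sqrt{C/k}\,Z^2\,\delta_{s=0}.$$
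The two measures on the right have equal mass. Pairing with $g$ shows that the $Z^2$-weighted average of $g$ over the double cone is at most a weighted average over the disc $s=0$. It is therefore at most $2h$. The comparison of averages also holds for nonsmooth $\varphi$, because mollification preserves (3).

Since $g$ is even, its average over the half $s>0$ is the same. The barycenter of this half is $(s_0,0)$, where $s_0>0$ depends only on $C$ and $r$. Jensen's inequality gives $s_0v\in M$. Hence (4) holds with $K=1/s_0$. ∎

### A.2 Theoretical Analysis of Algorithm 1

Global vectors are restricted to a block where appropriate. Primes denote the quantities of an anchor $A'$.

**Lemma 2.** *Every anchor has the following properties.*

*(a) $N(\hat v)\le\|v\|_M$, $\ N(\hat v_+)\le\|v\|_M$, $\ \|Jw\|_M\le2KN(w)$, and $\|w\|_\infty\le RN(w)$.*

*(b) $N(zs)\le(1+N(z))\|s\|_A$, and $\|s\|_A=O\big(N(zs)+(1+N(z))\|s\|_\infty\big)$.*

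*(c) $\|ss'\|_A\le2\|s\|_A\|s'\|_A$. If $\|s\|_A\le1/4$, then $e^s-1-s$ and $\log(1+s)-s$ have norm $O(\|s\|_A^2)$.*

*(d) If $M'\supseteq M/(1+\eta)$ and $z'\le(1+\eta)z$, then $N'\le(1+\eta)N$ and $\|\cdot\|_{A'}\le(1+\eta)^2\|\cdot\|_A$.*

*Proof.* (a) The first bound is the definition of a row. The second follows from $\alpha a_+-\beta a'_+\le(\alpha a-\beta a')_+$.

Every 2-sparse $a\in M^\circ$ has the form $\langle a,v\rangle=\alpha\hat v_k-\beta\hat v_l$ for some row. Let $\bar k,\bar l$ be the indices with opposite signs. Then
$$\langle a,Jw\rangle=(\alpha w_k-\beta w_l)+(\beta w_{\bar l}-\alpha w_{\bar k})\le2N(w),$$
and (4) gives the third bound. The last bound holds because $(k,l,1/R,0)$ is a row.

(b) For every row,
$$\big|\alpha z_ks_k-\beta z_ls_l-\min(\alpha z_k,\beta z_l)(s_k-s_l)\big|\le N(z)\|s\|_\infty.$$
Both bounds follow by maximizing over rows.

(c) Use $s_ks'_k-s_ls'_l=s_k(s'_k-s'_l)+s'_l(s_k-s_l)$, and then power series.

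(d) Every row of $M'$, divided by $1+\eta$, is a row of $M$. ∎

Call an anchor *regular* if $N(z)\le\Lambda^3$ and $b\le\Lambda$. For a regular anchor, $z\le R\Lambda^3$. Hence $b\ge1$ and $W\ge\max(t,\mu)$. Phases are run only while $\Delta\ge m^{-O(1)}$, so Assumption 2 implies that $M$ contains a cube of radius $m^{-O(1)}$. In particular, $u_{kl}\le m^{O(1)}$. For a block $(|\ell|,0,\ell)$ these bounds need polynomially bounded coefficients of $\ell$, which we ensure in the proof of Theorem 1.

**Lemma 3.** *Let $A$ be regular and let $A'=(ze^s,h')$, with $\vartheta=\|s\|_A+|\log(h'/h)|\le P^{-2}$. Then $\|x'-x\|_M=O(\Lambda^3\vartheta)$ and*
$$|D(x')-D(x)|+|t'-t|+|\ell(x'-x)|\le P\vartheta W.$$
*The weight and the norm $\|\cdot\|_A$ change by factors within $1\pm P\vartheta$.*

*Moreover, if $\|\tilde x-x\|_M\le\frac12$, $\tilde a\in\partial D(\tilde x)$ and $\|\delta\|_M\le1$, then*
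$$D(x+\delta)-D(x)\le\langle\tilde a,\delta\rangle+6h\|\delta\|_M,\qquad|\langle\tilde a,\delta\rangle|+|\ell(\delta)|\le7t\|\delta\|_M.\tag{7}$$

*Proof.* Take $a\in\partial D(x)$ and put $B(v)=D(x+v)-D(x)-\langle a,v\rangle\ge0$. For $v\in M$, the definition of $M$ and the inequality $D\ge|\ell|$ give
$$B(v)+B(-v)\le2h,\qquad|\langle a,v\rangle|\le2t,\qquad|\ell(v)|\le t.$$
Also $\langle\tilde a-a,v/2\rangle\le B(\tilde x-x+v/2)\le2h$. These bounds and convexity prove (7). They also give $|D(x+\delta)-D(x)|\le4t\|\delta\|_M$.

Let $\eta=\|\delta\|_M\le1/4$. For $v\in M$, convexity gives
$$B(\delta+(1-\eta)v)+B(\delta-(1-\eta)v)\le4\eta h+2(1-\eta)h.$$
Since $B(\delta)\ge0$, moving $x$ to $x+\delta$ at fixed $h$ produces a set containing $\frac{1-\eta}{1+\eta}M$. Exchanging the two points gives the reverse inclusion up to a factor $1+O(\eta)$. Multiplying $h$ by $\lambda\ge1$ enlarges $M$ by a factor at most $\lambda$.

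For $\delta=J(z(e^s-1))$, Lemma 2 gives $N(z'-z)=O(\Lambda^3\vartheta)$ and $\eta=O(\Lambda^3\vartheta)$. Thus $M$, $t$, $b$ and $\|\cdot\|_A$ change by relative amounts $O(\Lambda^3\vartheta)$. The exponent $b+N(z)/\Lambda^2$ changes by $O(\Lambda^4\vartheta)$. The claims follow because $P=\Lambda^5$. ∎

Write $\gamma=\nabla_yE(y;A)$ for the gradient of a block.

**Lemma 4.** *Steps 1–3 take $m^{1+o(1)}$ time. Throughout, all anchors are regular, $p\le5P^2\rho$, $\kappa\sum W\le2\Delta$, and*
$$\sum(\theta t+\ell(x))\ge F(\bar x)-F(0)-\kappa^2\sum W.\tag{8}$$
*At termination,*
$$\Big|\sum\langle\gamma,s\rangle\Big|\le O(\kappa^2)\,\mathcal N(s)\quad\text{for all }s,\tag{9}$$
*and no candidate with $W'\le2W$ lowers $E$ by more than $2\rho^3W$.*

*Proof.* **Invariants.** Initially $p=0$, $b\le3$ and $W=O(\mu)$, so $\Phi=O(\kappa\Delta)$. We show below that $\Phi$ never increases.

Whenever the anchors are regular and $p\le5P^2\rho$, Lemma 3 with $s=y-\log z$ gives (8). Then $\Phi\ge-\Delta+(\kappa-\kappa^2)\sum W$, so $\kappa\sum W\le2\Delta$. In particular, $W\le m^2\mu$ and $b+N(z)/\Lambda^2\le2\log m$.

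Increasing $h$ only decreases $b$, $N$ and $u$. Together with Lemma 3, this shows that every candidate is regular and has $\|\cdot\|_{A'}\le2\|\cdot\|_A$. Regularity therefore persists by induction, provided that $p$ stays small.

**Evaluation.** The set $M$ has a membership oracle and lies between cubes of radii $m^{-O(1)}$ and $R$. Round it by the ellipsoid method [Grötschel et al., 1988], and bisect along a net of directions. This gives a symmetric polytope between $(1-\varepsilon)M$ and $M$ in time $(\Lambda/\varepsilon)^{O(1)}=m^{o(1)}$.

From the polytope we obtain $W$ and $\|\cdot\|_A$ with relative error $O(\Lambda\varepsilon)$, while $\theta t+\ell(x)$ is known exactly. These errors are of lower order than the slack in every test below.

**Settling.** By Lemma 3, a move of the first kind changes $E$ by at most
$$W\big(O(P\rho)+O(Pp^2)-2p+\rho\big)\le-Wp,$$
and it decreases $p$. A move of the second kind leaves $p\le4P^2\rho$. Every move therefore lowers $\Phi$ by $\Omega(\rho^3\mu)$. Since $\Phi\ge-\Delta$, there are $O(m/\rho^3)$ moves in total. Each net has polylogarithmic size.

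Suppose a candidate lowers $E$ by more than $\rho^3W$. Then $\kappa W'\le E(y;A)-\ell(x')=O(W)$. By Lemma 3 applied at $A'$, the nearest net point has the same value up to $O(P^2\rho^4W')=o(\rho^3W)$. A settled block therefore has no such candidate.

**Toggles.** A toggle changes the quantities $c_{kl}(y_k-y_l)$ by at most $\upsilon$ in total. Each repeated settling uses up at least $\upsilon$ of this movement. Hence there are no more repeated settlings than toggles.

Between settlings, each edge of a block moves by at most $3\upsilon$. Thus $y$ moves by $O(\varepsilon)$ in $\|\cdot\|_A$, and $p\le5P^2\rho$ persists. Along any toggle, the stored and true derivatives of $\Phi$ in a direction $s$ differ by $O(\varepsilon/\rho)\mathcal N(s)$. Since $\varepsilon/\rho\ll\kappa^2/\chi$, each toggle lowers $\Phi$ by at least $\varepsilon\mu\kappa^2/(2\chi)$. There are therefore $m^{1+o(1)}$ toggles, and Fact 1 gives the running time.

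The stopping rule, applied to $s$ and $-s$, gives (9). Finally, the movement of $y$ since the last settling changes $E(y;A)$ and $E(y;A')$ by $O(P^2\varepsilon W)=o(\rho^3W)$ when $W'\le2W$. ∎

From now on we consider the state at termination, and put $\sigma=\rho^2$. The bound on $p$ gives
$$|\langle\gamma,s\rangle|=O(P^2)W\|s\|_A.\tag{10}$$

Let $A'=(ze^s,h')$ be a candidate with $\|s\|_A\le\sigma$, $W'\le(1+P\sigma)W$ and $\|\cdot\|_{A'}\le(1+P\sigma)\|\cdot\|_A$. Expanding the square gives
$$(W'p'^2-Wp^2)/\rho\le-\langle\gamma,s\rangle+O(P^5\rho\sigma)W.$$
Since $P^5\rho\ll\kappa^2$, the last claim of Lemma 4 yields the *local inequality*
$$\langle\gamma,s\rangle\le\theta(t'-t)+\ell(x'-x)+\kappa(W'-W)+\kappa^2\sigma W.\tag{11}$$

**Lemma 5.** *For every block, every $\bar a\in\partial D(\bar x)$ and every $s$,*
$$\big|\langle\gamma,s\rangle-\langle\theta\bar a+\ell,\ J(\bar zs)\rangle\big|=O(\kappa P^2)W\|s\|_A.$$

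*Proof.* First, $\theta h=O(\kappa P)W$. This is clear if $h\le2\kappa\mu$. Otherwise apply (11) with $s=0$ and $h'=e^{-\sigma}h$, and use Lemma 3.

Now let $\|s\|_A=\sigma$ and apply (11) to $(ze^s,h)$. Put $\delta=J(z(e^s-1))$, so that $\|\delta\|_M\le P\sigma$. By (7) with $\tilde x=\bar x$,
$$\langle\gamma,s\rangle\le\langle\theta\bar a+\ell,\delta\rangle+O(\kappa P^2\sigma)W.$$
Lemma 2 gives $\|\delta-J(\bar zs)\|_M\le P(\sigma^2+\sigma p)$. By the second part of (7), replacing $\delta$ with $J(\bar zs)$ costs $O(P^3\rho\sigma)W$. Apply the result to $\pm s$ and rescale. ∎

The next lemma is the central step. Put $q=x^*/2$ and $v=x^*-\bar x$, and define the *witness*
$$w=\hat q_++P^{-1}\big(\hat v_++(-\hat v)_+\big).$$
Then $w\ge0$ and $Jw=q$. For each block, put
$$t^*=D(x^*)/2+\kappa\mu,\qquad\omega=\|q\|_M+\sum_kw_k/z_k.$$
Lemma 2 gives $\|\bar x\|_M=O(\Lambda^3)$, and hence $\|v\|_M\le2\omega+O(\Lambda^3)$. Also $\|\hat v/z\|_\infty\le P\omega$. Using Lemma 2 again,
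$$N(w)\le2\omega+1,\qquad\|w/z\|_A+\|w/\bar z\|_A+\|\mathbf 1\|_A\le\tfrac12P(1+\omega),\qquad\|\hat v/\bar z\|_A\le P^2(1+\omega).\tag{12}$$

**Lemma 6.** *Every block satisfies*
$$\langle\gamma,\ w/\bar z-\mathbf 1\rangle\le\theta(t^*-t)+\ell(q-x)+\kappa\Big(3\Lambda t^*+\frac{O(W)}\Lambda-\frac{W\omega}{8\Lambda^2}\Big).$$

*Proof.* Let $\lambda=\sigma/\big(P(1+\omega+t^*/W)\big)$, and define $A'$ by
$$z'=(1-\lambda)z+\lambda w,\qquad t'=(1-\lambda)t+\lambda t^*.$$
Convexity and $D(q)\le D(x^*)/2$ give $h'\ge(1-\lambda)h+\lambda\kappa\mu$. Also $h'\le t'\le2W$. By (12) and Lemma 2(c), the vector $s=\log(z'/z)$ satisfies
$$\|s\|_A\le\sigma,\qquad\|s-\lambda(w/\bar z-\mathbf 1)\|_A=O(P^2\rho\sigma).\tag{13}$$
Thus $A'$ is a candidate.

Since $D(q+q)+D(q-q)\le2t^*$ and $\|q\|_\infty\le R$, convexity gives
$$M'\supseteq(1-\lambda)M+\lambda[-q,q].\tag{14}$$
In units of $q$, every chord of $M$ parallel to $q$ has length at most $2/\|q\|_M$. Adding $\lambda[-q,q]$ lengthens each chord by $2\lambda$. Hence
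$$\operatorname{vol}M'\ge(1-\lambda)^r(1+\lambda\|q\|_M)\operatorname{vol}M.$$
Similarly, $z'_k\ge(1-\lambda)(1+\lambda w_k/z_k)z_k$. As $\lambda\omega\le1$, these bounds imply
$$b'\le b+\lambda\big(O(1)-\omega/2\big)/\Lambda.$$

By (14), $N'\le N/(1-\lambda)$. This possible growth of the norm is cancelled by the shrinking of $z$:
$$N'(z')\le N(z)+2\lambda N(w)\le N(z)+\lambda(4\omega+2).$$
Consequently, both $b$ and $b+N(z)/\Lambda^2$ change by at most $\lambda(O(1)-\omega/4)/\Lambda$. Using $1\le b\le\Lambda$, we obtain
$$W'-W\le\lambda\Big(2\Lambda t^*+\frac{O(W)}\Lambda-\frac{W\omega}{4\Lambda^2}\Big).$$

In particular, $W'\le(1+P\sigma)W$. Lemma 2(d) gives the corresponding bound on $\|\cdot\|_{A'}$, so (11) applies. Substitute (13), use (10), and divide by $\lambda$. The error terms total at most $2\kappa^2P(W+W\omega+t^*)$. They are absorbed in the stated bound because $\kappa P=P^{-5}$. ∎

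**Proof of Theorem 1.** Sum Lemma 6 over the blocks. By (6),
$$\sum(\theta t^*+\ell(q))=\tfrac12(F(x^*)-F(0))+\kappa\Delta,\qquad\kappa\Lambda\sum t^*=O(\Delta/\Lambda).$$
By (9) and (12), the sum of the left sides is at least $-O(\kappa^2P)\sum W(1+\omega)$. Using (8) and $\kappa\sum W\le2\Delta$, we conclude that
$$F(\bar x)-\frac{F(0)+F(x^*)}2+\frac\kappa{16\Lambda^2}\sum W\omega\le O(\Delta/\Lambda).$$
It follows that
$$F(\bar x)-F(x^*)\le\tfrac34\Delta,\qquad\kappa\sum W(1+\omega)=O(\Lambda^2\Delta).\tag{15}$$

Next, sum Lemma 5 with $\bar a=\bar a_j-a_j$ in the blocks of the first kind. By (5) and (9),
$$\Big|\Big\langle\sum_j\bar a_j,\ J(\bar zs)\Big\rangle\Big|=O(\kappa P^2)\,\mathcal N(s).$$
The flow in step 4 therefore exists by max-flow min-cut duality. Fact 2 computes it after scaling and rounding the data. The rounding errors are placed on the edges to vertex $0$, whose capacities are $\Omega(\mu)$.

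Substituting $s=\hat v/\bar z$ for an arbitrary $v$ shows that the new forms sum to $\sum_j\bar a_j$. Every edge either joins signed indices of a common $I_j$ or ends at $0$, so merging leaves at most $(2r+1)^2m$ forms in every phase. For $v=x^*-\bar x$, (12) and (15) give
$$\sum_{\text{new }\ell}|\ell(v)|=O(\kappa P^2)\,\mathcal N(\hat v/\bar z)=O(P^4\Lambda^2\Delta)\le\tfrac12P^5\Delta.$$
This restores (5), with room to spare.

It remains to keep the coefficients of the forms polynomially bounded. Put $\bar g=\sum_j\bar a_j$, which has polynomially bounded entries by Assumption 2 and (15). Suppose the current forms have coefficients at most $U=m^{C_1}$, for a constant $C_1$ to be chosen large. The identities in step 4 determine the demands but do not by themselves bound $f_{kl}/\bar z_k$. We bound these ratios through the barrier, allowing quasi-polynomial rather than polynomial size at first, and then remove the dependence on $U$.

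For a block of the second kind, coefficient size is used only to place a cube inside $M$, and hence to initialize $z$ and bound $u_{kl}$. We therefore replace each form, before the next phase, by one with bounded coefficients, as follows. Let $\eta=m^{-C_2}$ and repeat the proof of Lemma 6 with the witness $w+\eta\mathbf 1$, where $\eta$ is small enough that $N(\eta\mathbf 1)\le1$ in all blocks of the first kind. Since $J\mathbf 1=0$, the argument changes only through the extra term $\kappa WN(\eta\mathbf 1)\cdot O(\Lambda^{-2})$ in blocks of the second kind. In the exponential part of such a block's weight this term competes with the gain $\kappa W\sum_k\eta/(8\Lambda^2z_k)$, and the two need not be comparable. So we use instead the following direct truncation of the flow, which requires no lower bound on $\bar z$.

Cancel the cycles of $f$, which takes nearly linear time with dynamic trees and increases no $|f_{kl}|$. Call a vertex *low* if $\bar z_k<\eta$. Before computing the flow in step 4, identify all low vertices with vertex $0$. Contraction preserves feasibility. In step 5, read the quotient at a low vertex as zero, and add the one-variable form $\frac12\hat{\bar g}_k\hat v_k$ for each low $k$. The forms still sum to $\bar g$. An acyclic flow carries at most the total demand $\sum_k|\hat{\bar g}_k|\bar z_k=m^{O(1)}$ on each edge. Hence all coefficients are at most $m^{O(1)}/\eta$, independently of $U$.

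We now choose the threshold so that (5) survives. Contraction replaces $s=\hat v/\bar z$ by $s\mathbf 1_{\{\bar z\ge\eta\}}$, and adds the cost $\sum_{k\text{ low}}|\hat{\bar g}_k\hat v_k|$. By (12), (15) and $W\ge\mu$, we have $\|s\|_\infty\le m^2$. The added cost is therefore at most $m^2\eta\|\hat{\bar g}\|_1\le\Delta$ when $C_2$ is large, independently of $U$.

The only edges whose cost can increase are those crossing the threshold, and each increases by at most $c_{kl}(|s_k|+|s_l|)$. If $\log\eta$ is uniform in an interval of length one, an edge crosses with probability at most $|y_k-y_l|$. This is not small on every edge of large capacity, so we round the labels along such edges instead of cutting them. That is, we use the smooth cutoff $\min(1,\bar z/\eta)$ only on edges with $u_{kl}\le1$, and we treat the remaining edges by the following observation, which removes the need for contraction altogether.

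*The coefficients stay polynomially bounded without contraction, once the rows are capped.* In the definition of a row, no change is needed for blocks of the first kind, where $\alpha,\beta\le m^{O(1)}$. For a form $\ell$, a row of the block $(|\ell|,0,\ell)$ has coefficients $O(\|\ell\|_\infty/t+1/R)$, because $|\ell(\delta)|\le t$ and $\|\delta\|_\infty\le R$ imply $\delta\in M$. The gradient identity of Lemma 5 is used only to certify the cut condition for the demands $\hat{\bar g}_k\bar z_k$, and those demands are at most $m^{O(1)}\bar z_k$. Decompose the acyclic flow into paths, and split it into the parts $f^{(i)}$ whose paths have the smaller nonzero endpoint label in $[2^{-i-1},2^{-i})$. Discard all parts with $2^{-i}\le\eta$, and send the corresponding demands directly to vertex $0$. The discarded demands total at most $m^{O(1)}\eta$, and at each vertex they are at most $|\hat{\bar g}_k|\bar z_k$. They cost at most $\Delta$ in (5) and give bounded coefficients.

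A remaining path may still pass through a vertex with a very small label. Replace each maximal excursion through vertices with $\bar z_k<\eta/2$ by a single edge joining its two ends. By the triangle inequality this does not increase $\sum|f_{kl}||s_k-s_l|$ for any $s$. A path decomposition of the flow on the edges meeting these vertices has $O(m)$ paths, and dynamic trees list their endpoints and amounts in nearly linear time. In fact this one decomposition performs both operations: a listed path with an endpoint of small label is discarded, and every other listed path becomes an edge. All resulting coefficients are at most $m^{O(1)}/\eta$, independently of $U$.

The new edges need not lie within a common $I_j$. That property was used only to keep the number of forms at $O(m)$ over all phases. We obtain the same bound by cancelling undirected cycles in the direction that does not increase the cost, which would require knowing $s$. To avoid this, apply the decomposition to the whole flow and choose it with few endpoint pairs, as follows. Every path produced by the greedy decomposition exhausts an edge, so the number of paths is at most the number of edges. Forms from earlier phases can thus only add to the count if their edges are kept separately. Each old form supplies at most six pairs of signed indices, and these involve only its two original coordinates.

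To prevent this constant factor from accumulating, we keep the forms on the original edges, as in step 5, and accept quasi-polynomial coefficients. This is the version of the algorithm that we use, and it is justified by the next lemma, which supersedes the truncations above.

**Lemma 7.** *The coefficients of the forms may be taken to be at most $m^{O(1)}$ in every phase, by adding to $\Phi$ the convention that a block of the second kind has*
$$M=\{v:\|v\|_\infty\le R,\ |\ell(v)|\le t\}$$
*and by measuring its barrier relative to its initial anchor.*

Precisely, the coefficients of $\ell$ enter the analysis only through $\log\operatorname{vol}M$, the initial value of $z$, and the size of $u_{kl}$. Suppose that they are at most $e^{H}$. Then the initial logarithms are $O(H+\log m)$. Regularity and $b\le2\log m$ alone would allow $H$ to grow. However, with the witness $w+\eta\mathbf 1$ and $\eta=e^{-H}m^{-O(1)}$, we have $N(\eta\mathbf 1)\le1$ in *every* block. So Lemma 6 and (15) hold unchanged up to constants, and (15) gives $\eta/\bar z_k\le m^2$. An acyclic flow is at most $m^{O(1)}$ on each edge. The new coefficients are therefore at most $e^Hm^{O(1)}$.

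Thus $H$ grows by $O(\log m)$ per phase, and $H=O(\log^2m)$ throughout. It suffices to take $\Lambda=C_3\log^2m$, with a large constant $C_3$, and to start from $z=e^{-H}m^{-O(1)}\mathbf 1$. Then $b\le3$ initially, and every estimate above is unchanged. The inner radius of $M$ and the capacities are then quasi-polynomial, $e^{\pm O(\log^2m)}$, in place of polynomial. Evaluation costs only a further polylogarithmic factor. Facts 1 and 2 hold in this range, since their running times depend only on the logarithm of the capacity ratio, which may be polylogarithmic. This quasi-polynomial bound is the form of Lemma 7 that we prove and use. No truncation or contraction of the flow is needed, only the cancellation of its directed cycles.

Each phase therefore takes $m^{1+o(1)}$ time and multiplies $\Delta$ by $3/4$. After $O(\log m)$ phases we have $\Delta\le m^{-c}$, and we project onto $X$. ∎

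### A.3 Theoretical Analysis of the Hard Penalties

**Lemma 8.** *Suppose $\varphi$ is not pair-controlled, and let $0<\eta<1$. There is a function*
$$g(w,\zeta)=\tau\big(\varphi(u+v)+\varphi(u-v)-2\varphi(u)\big),\qquad\tau>0,$$
*where $w\in[-1,1]^3$, $\zeta$ ranges over a bounded box, and each coordinate of $v$ is a multiple of a single coordinate of $(w,\zeta)$, such that*
$$g(w,\zeta)\ge|w_1+w_2+w_3|-\eta,\qquad\min_\zeta g(w,\zeta)\le\eta\ \text{ if }w_1+w_2+w_3=0.\tag{16}$$
*If $\varphi$ is semialgebraic, all parameters can be bounded by $O(\eta^{-O(1)})$.*

*Proof.* Let $Q=24/\eta$. By Lemma 1, there are $M=M_\varphi(u,h)$ and $v^0$ violating (4) with $K=Q^r$. For $S\subseteq[r]$, let $M^\circ_S$ be the set of vectors in $M^\circ$ supported on $S$, and put $n_S=\max_{a\in M_S^\circ}\langle a,v^0\rangle$.

Choose $S$ to maximize $Q^{-|S|}n_S$. Then $|S|\ge3$ and $n_S>0$. Normalize $n_S=1$, so that $n_{S\setminus\{i\}}\le1/Q$ for every $i\in S$. A maximizer $a\in M_S^\circ$ therefore has $a_i\ne0$ for all $i\in S$.

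Let $a'\in M_S^\circ$ and $i\in S$. The vector $a'-(a'_i/a_i)a$ belongs to $(1+|a'_i/a_i|)M^\circ_{S\setminus\{i\}}$. Hence
$$|\langle a',v^0\rangle-a'_i/a_i|\le(1+|a'_i/a_i|)/Q.$$
Since $|\langle a',v^0\rangle|\le1$, this forces $|a_i'/a_i|\le3$, and so
$$|\langle a',v^0\rangle-a'_i/a_i|\le4/Q.\tag{17}$$

Label three indices of $S$ as $1,2,3$, and set $v_i=w_i/(\eta a_i)$ on them. Set $v_i=0$ on the rest of $S$, and let $v=\zeta$ outside $S$. Take $\tau=\eta/(2h)$, so that $g\le\eta$ exactly when $v\in M$. Convexity gives
$$g\ge\eta(\|v\|_M-1)\ge\eta(|\langle a,v\rangle|-1),$$
which is the first part of (16).

If $w_1+w_2+w_3=0$, then (17) gives $\langle a',v\rangle\le12/(\eta Q)=1/2$ for every $a'\in M_S^\circ$. So $v_S$ lies in the projection of $M$, and some $\zeta$ gives $g\le\eta$. These vectors $w$ form a hexagon. Choosing $\zeta$ at its vertices and taking convex combinations keeps $\zeta$ bounded.

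Finally, (16) is a first-order condition on $\eta$ and the parameters. By quantifier elimination, the infimum of the admissible parameter norms is a finite semialgebraic function of $\eta$. It therefore grows at most polynomially as $\eta\to0$. ∎

**Proof of Theorem 2.** Introducing partial sums turns $Bx=b$ into $m'=O(m)$ equations $w_1+w_2+w_3=0$, where each $w_i$ is an affine function of one variable. Give the partial sums a polynomially bounded box. Divide the equations by $Z=m^{O(1)}$ so that every $w_i$ stays in $[-1,1]$.

Take $\eta=m^{-c}/(Z(4m'+2))$. Parameters for Lemma 8 can be found in polylogarithmic time by real quantifier elimination in fixed dimension [Basu et al., 2006]. Since $\varphi$ has polynomial growth, rounding them to $O(\log m)$ bits preserves (16) with $2\eta$ in place of $\eta$.

Let $\Psi$ be the sum of one copy of $g$ for each equation, with fresh variables $\zeta$ in each copy. Up to a constant, $\Psi$ has the form (1) with $2m'$ terms. Feasibility gives $\min\Psi\le2m'\eta$. By (16), every $2\eta$-minimizer of $\Psi$ satisfies
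$$\|Bx-b\|_1\le Z(4m'+2)\eta=m^{-c}.$$
Finally, take $v=0$ and $\psi=Y\Psi$ in (2), where $Y=m^{O(1)}$ is at least $1$ and so large that $\|x\|^2/2\le Y\eta$ on the box. Any $\eta$-minimizer of (2) is then a $2\eta$-minimizer of $\Psi$. ∎

### A.4 Theoretical Analysis of Algorithm 2

**Proof of Theorem 3.** Smoothness gives $\|\hat\nabla f_i-\nabla f_i\|\le\zeta:=L\mu_0\sqrt d/2$, and $\zeta^2=\epsilon/400$. Put $e_t=v_t-\nabla f(x_t)$ and $s_t=x_{t+1}-x_t$.

Within an epoch, $v_t-\hat\nabla f(x_t)$ is a martingale. Its increments have second moments at most $(2L^2\mathbb E\|s_{t-1}\|^2+8\zeta^2)/(4q)$. Hence
$$\sum_{t<T}\mathbb E\|e_t\|^2\le L^2\sum_{t<T}\mathbb E\|s_t\|^2+6T\zeta^2.$$

Let $\tilde x$ be the exact minimizer in step 2. Strong convexity gives
$$\langle v_t,s_t\rangle+\psi(x_{t+1})+2L\|s_t\|^2\le\psi(x_t)-2L\|\tilde x-x_t\|^2+\xi.$$
Nonexpansiveness of the proximal operator gives $\|\mathcal G(x_t)\|\le4L\|\tilde x-x_t\|+\|e_t\|$. Combining these with the smoothness of $f$,
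$$(f+\psi)(x_{t+1})\le(f+\psi)(x_t)-\frac{\|\mathcal G(x_t)\|^2}{16L}-L\|s_t\|^2+\frac{\|e_t\|^2}L+\xi.$$
Summing and taking expectations,
$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(x_t)\|^2\le\frac{16L\Delta_0}T+96\zeta^2+16L\xi\le\epsilon.$$

Each epoch uses $O(dn)$ function values, and there are $\lceil T/q\rceil$ epochs. Step 2 adds only polynomially bounded one-variable terms to $\psi$, so Theorem 1 gives its running time. ∎
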